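\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\re}{Re}
\newcommand{\ARK}{A_{\mathrm{RK}}}
\newcommand{\PRK}{\mathcal{P}_{\mathrm{RK}}}
\newcommand{\Th}{\widehat{\Theta}}

\title{A Short Proof of the Half-Disc Theorem for the SVD-Based Runge--Kutta Stage Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the eigenvalue theorem of Leveque, Bergamaschi, Mart\'inez, and Pearson for their stage preconditioner, which is built from a real singular value decomposition (SVD) $\ARK=U\Sigma V^\top$ of the Runge--Kutta matrix. The theorem assumes that the mass matrix is symmetric positive definite, that the stiffness matrix is symmetric positive semi-definite, and that $U^\top V$ has positive definite Hermitian part. It asserts that each eigenvalue $\lambda$ of the preconditioned matrix satisfies $\re\lambda>0$ and $|\lambda|\le1$. We rule out every other $\lambda$ by inspection: with its orthogonal factors removed, the matrix pencil has positive definite Hermitian part when $\re\lambda\le0$, and so does its quotient by $-\lambda$ when $|\lambda|>1$. The proof needs no matrix square root, no reordering of the unknowns, and no theory of the field of values.
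\end{abstract}

\section{Introduction}
Fully implicit Runge--Kutta methods are attractive for time-dependent partial differential equations because they combine high order with strong stability. Their cost lies in a large linear system, coupling all the stages, which has to be solved at each time-step. This system is usually treated with a preconditioned Krylov method, and one then wishes to locate the spectrum of the preconditioned matrix independently of the mesh size and of the time-step.

Several preconditioners have been studied with such robustness in mind. In \cite{MNS}, Mardal, Nilssen, and Staff bounded the condition number obtained with a block-diagonal preconditioner. In \cite{ADN}, Axelsson, Dravins, and Neytcheva considered a stage-parallel preconditioner that comes from a triangular factor of the inverse of the Runge--Kutta matrix. Detailed spectral information for preconditioners of these kinds has been obtained by diagonalizing the spatial operator and examining one small eigenvalue problem for each spatial mode, see \cite{DSN,GO} and, for wave equations, \cite{OR}.

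Our subject is the SVD-based preconditioner of Leveque, Bergamaschi, Mart\'inez, and Pearson \cite{LBMP}, which is the inner component of their parallel-in-time solver. Their main theorem \cite[Theorem 3.1]{LBMP} concerns the heat equation. Under a positivity assumption on the singular vectors, it places the preconditioned spectrum in the right half of the unit disc. Their proof, the only one we know of, writes an eigenvalue as a generalized Rayleigh quotient in rescaled variables and estimates it through the field of values of a Kronecker product.\footnote{Statement numbers and all comparisons refer to the arXiv version of \cite{LBMP}. Of the journal version we have seen only the abstract, which announces the same inclusion.}

Here we start from a point outside the half-disc and exhibit a positive definite matrix which shows that this point is not an eigenvalue. The whole proof is one factorization and two Hermitian parts. Excluding eigenvalues by means of Hermitian parts is a classical device, going back to Bendixson \cite{Bendixson}. It is the dual form of the inclusion of the spectrum in the field of values, see \cite[Chapter 1]{HJ} for matrices and \cite{Hochstenbach,LR} for pencils. The symmetric part of a Runge--Kutta stage matrix has also been used for conditioning estimates in \cite{HKL}. Our contribution is the observation that this device, with two explicit scalings, proves the theorem of \cite{LBMP} outright.

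The remainder of the note has three parts. Section \ref{sec:RK} recalls the system for the stages. Section \ref{sec:prec} defines the preconditioner, proves the theorem, compares the proof with the original one, and records two by-products. Section \ref{sec:concl} concludes.

\section{Runge--Kutta methods}\label{sec:RK}
We write $I_m$ for the $m\times m$ identity matrix. A finite element discretization of the heat equation in space leads to
\[
M\mathbf v'(t)+K\mathbf v(t)=\mathbf f(t),
\]
with real $n_x\times n_x$ mass and stiffness matrices $M$ and $K$. All that we use about them is that $M$ is symmetric positive definite (s.p.d.) and $K$ is symmetric positive semi-definite.

Consider an $s$-stage Runge--Kutta method with real coefficient matrix $\ARK=(a_{i,j})$, weights $b_i$, nodes $c_i$, and time-step $\tau>0$. It advances the solution from time $t_n$ by $\mathbf v_{n+1}=\mathbf v_n+\tau\sum_i b_i\mathbf k_{i,n}$, where the stages solve
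\[
M\mathbf k_{i,n}+\tau\sum_{j=1}^s a_{i,j}K\mathbf k_{j,n}=\mathbf f(t_n+c_i\tau)-K\mathbf v_n,\qquad i=1,\ldots,s.
\]
The matrix of this system is
\begin{equation}\label{eq:Theta}
\Th=I_s\otimes M+\tau\ARK\otimes K.
\end{equation}

\section{Preconditioner}\label{sec:prec}
For a square complex matrix $X$, let $\sigma(X)$ be its spectrum and $H(X)=\frac12(X+X^*)$ its Hermitian part, so that $\mathbf x^*H(X)\mathbf x=\re(\mathbf x^*X\mathbf x)$. We rely on two textbook facts.
\begin{itemize}
\item[(F1)] If $H(X)$ is positive definite, then $X$ is invertible. Indeed, $X\mathbf x=\mathbf 0$ implies $\mathbf x^*H(X)\mathbf x=0$.
\item[(F2)] The Kronecker product of two Hermitian positive definite (semi-definite) matrices is positive definite (semi-definite). Indeed, it is Hermitian, and its eigenvalues are the products of those of the factors \cite[Section 4.2]{HJ}.
\end{itemize}

\subsection{Preconditioner for the stages}
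Let $\ARK=U\Sigma V^\top$ be a real SVD, that is, $U$ and $V$ are orthogonal and $\Sigma$ is diagonal with non-negative entries. The preconditioner proposed in \cite{LBMP} is
\begin{equation}\label{eq:P}
\PRK=(U\otimes I_{n_x})(I_s\otimes M+\tau\Sigma\otimes K)(V^\top\otimes I_{n_x}).
\end{equation}
It is invertible, since its outer factors are orthogonal and its middle factor is s.p.d. Throughout, $W$ denotes the orthogonal matrix
\[
W=U^\top V.
\]
The assumption made in \cite{LBMP} is that all Rayleigh quotients of $W$ have positive real part, which says exactly that $H(W)$ is positive definite. The matrix $\ARK$ is also taken to be invertible there, but we do not need this.

\begin{theorem}[{\cite[Theorem 3.1]{LBMP}}]\label{thm:main}
Let $M$ be s.p.d., $K$ symmetric positive semi-definite, and $\tau>0$. If $\re(\mathbf x^*W\mathbf x)>0$ for all nonzero $\mathbf x\in\mathbb C^s$, then every eigenvalue $\lambda$ of $\PRK^{-1}\Th$ satisfies
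\[
\re\lambda>0\qquad\text{and}\qquad|\lambda|\le1.
\]
\end{theorem}

\begin{proof}
Let $\lambda\in\mathbb C$. Since $I_s=UWV^\top$, we have $\Th-\lambda\PRK=(U\otimes I_{n_x})L_\lambda(V^\top\otimes I_{n_x})$, with
\begin{equation}\label{eq:L}
L_\lambda=(W-\lambda I_s)\otimes M+(1-\lambda)\,\tau\Sigma\otimes K.
\end{equation}
If $\re\lambda\le0$, then the matrix
\[
H(L_\lambda)=\bigl(H(W)-(\re\lambda)I_s\bigr)\otimes M+(1-\re\lambda)\,\tau\Sigma\otimes K
\]
is positive definite by (F2), because $H(W)$ is. If $|\lambda|>1$, then the matrix
\[
H(-L_\lambda/\lambda)=\bigl(I_s-H(W/\lambda)\bigr)\otimes M+\bigl(1-\re(1/\lambda)\bigr)\,\tau\Sigma\otimes K
\]
is positive definite by (F2), because $\|H(W/\lambda)\|_2\le\|W/\lambda\|_2=|1/\lambda|<1$. In both cases $L_\lambda$ is invertible by (F1), so $\lambda$ is not an eigenvalue of $\PRK^{-1}\Th$.
\end{proof}

Let us compare this with the argument of \cite{LBMP}. Both begin by removing the orthogonal factors, a step that we take from that paper. The original proof then fixes an eigenvector and goes through four more steps:
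\begin{enumerate}
\item it changes variables with $I_s\otimes M^{1/2}$, so that $K$ becomes $M^{-1/2}KM^{-1/2}$;
\item it forms a generalized Rayleigh quotient and splits it into two ordinary ones;
\item it permutes $W\otimes I_{n_x}$ into $I_{n_x}\otimes W$ and identifies the field of values of this matrix with that of $W$, which rests on the convexity of the latter set;
\item it separates real and imaginary parts and bounds $\re\lambda$ and $|\lambda|^2$.
\end{enumerate}
None of these steps occurs above. Steps 1 and 3 serve to carry information on $W$ over to a matrix of order $sn_x$. When that information is expressed as definiteness, (F2) carries it over with $M$ left in place. Steps 2 and 4 produce a formula for the eigenvalue and estimate it, whereas we never solve for $\lambda$. One could also avoid step 3 by the reduction to spatial modes used in \cite{DSN,GO}. That route, however, begins with a simultaneous diagonalization of $M$ and $K$, and it leaves the same inclusion to be proved for each $s\times s$ problem.

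\subsection{Further properties of the spectrum}
We keep the assumptions on $M$, $K$, and $\tau$, but drop the one on $W$. In \cite[Lemma 3.2]{LBMP}, a lower bound on the multiplicity of the eigenvalue $1$ is derived from a unitary diagonalization of $W$. Formula \eqref{eq:L} gives this bound directly and shows that it is an equality.

\begin{lemma}\label{lem:one}
If $1$ is an eigenvalue of $W$ of multiplicity $k$, then it is an eigenvalue of $\PRK^{-1}\Th$ of geometric multiplicity exactly $kn_x$.
\end{lemma}

\begin{proof}
This geometric multiplicity is the nullity of $L_1=(W-I_s)\otimes M$. As $W$ is diagonalizable and $M$ is invertible, $L_1$ has rank $(s-k)n_x$.
\end{proof}

In the proof of Theorem \ref{thm:main} we multiplied $L_\lambda$ by $1$ and by $-1/\lambda$. Other multipliers replace the half-disc by a polygon. The inclusion below is not stated in the arXiv version of \cite{LBMP}, although it can also be deduced from the Rayleigh quotient formula given there.

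\begin{proposition}\label{prop:polygon}
Let $\Pi$ be the convex hull of $\{1\}\cup\sigma(W)$. Then $\sigma(\PRK^{-1}\Th)\subseteq\Pi$. If $\ARK$ and $K$ are invertible, then $\Pi$ is the smallest closed convex set that contains $\sigma(\PRK^{-1}\Th)$ for all $\tau>0$.
\end{proposition}

\begin{proof}
A point $\lambda\notin\Pi$ is strictly separated from $\Pi$ by a line, so there is $\omega\in\mathbb C$ such that $\re(\omega(z-\lambda))>0$ for all $z\in\Pi$. The matrix $C=\omega(W-\lambda I_s)$ is normal, hence the eigenvalues of $H(C)$ are the positive numbers $\re(\omega(\mu-\lambda))$, $\mu\in\sigma(W)$. Since $1\in\Pi$, the matrix
\[
H(\omega L_\lambda)=H(C)\otimes M+\re\bigl(\omega(1-\lambda)\bigr)\,\tau\Sigma\otimes K
\]
is positive definite by (F2), and $L_\lambda$ is invertible by (F1).

For the second claim, write $\PRK=(UV^\top)\otimes M+\tau\ARK\otimes K$ and compare with \eqref{eq:Theta}. As $\tau\to0$, the matrix $\PRK^{-1}\Th$ tends to $(VU^\top)\otimes I_{n_x}=(VWV^\top)\otimes I_{n_x}$. As $\tau\to\infty$, it tends to the identity, because $\ARK\otimes K$ is invertible. By continuity of the eigenvalues, a closed set containing all the spectra must contain $\sigma(W)$ and $1$. If it is also convex, it contains $\Pi$.
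\end{proof}

In particular, every eigenvalue satisfies $\re\lambda\ge\min_{\mu\in\sigma(W)}\re\mu$. This bound does not involve $M$, $K$, or $\tau$, and it is positive under the assumption of Theorem \ref{thm:main}. Proposition \ref{prop:polygon} also applies to the 5-stage Radau IIA method, for which that assumption is reported in \cite{LBMP} to fail.

\section{Conclusions}\label{sec:concl}
We have proved the half-disc theorem of \cite{LBMP} at full strength by writing down the Hermitian parts of two multiples of the pencil \eqref{eq:L}. For an s.p.d.\ mass matrix and a symmetric positive semi-definite stiffness matrix, the same pencil gives the exact geometric multiplicity of the eigenvalue $1$ and a polygonal inclusion, with no positivity assumption on $U^\top V$. Since our inclusion regions are convex, they do not account for the finer pattern observed in \cite{LBMP}, in which the eigenvalues gather near the segments from $1$ to the points of $\sigma(W)$.

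\end{document}
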